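\documentclass[11pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\eps}{\varepsilon}

\title{American options under $n$ freely chosen monitoring dates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We consider perpetual and finite-maturity American puts in exponential L\'evy models when the holder can look at the price only $n$ times, choosing each date in the light of earlier observations. We study the smallest possible loss relative to continuous monitoring, starting from the continuation region. If the log-price has a Gaussian part and no negative jumps, the loss is $\exp(-(1+o(1))\sqrt{n/8})$, whatever the parameters. If in addition the jumps have Blumenthal--Getoor index below $2$, the next term in the exponent is $-2.579\ldots n^{1/6}$. The two constants come from Hardy's inequality and the first zero of the Airy function. For spectrally positive processes with Laplace exponent asymptotic to $a\theta^\alpha$, $1<\alpha<2$, the exponent has order $n^{1/\alpha}$, and we find its constant when the maturity is finite. With negative jumps the loss has exact order $1/n$, provided there is a Gaussian part or the L\'evy measure is infinite or atomless. Calls on dividend-paying assets follow by symmetry.

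\noindent AMS 2020 Subject Classifications: 60G40, 60G51, 91G20
\end{abstract}
\maketitle

\section{Introduction}

The holder of an American option is usually assumed to watch the price at every instant. In an exponential L\'evy model she should then exercise when the price first crosses a boundary; see Mordecki \cite{M} for the perpetual case and Lamberton and Mikou \cite{LM} for finite maturities. Since prices are in practice checked only from time to time, P\'erez and Yamazaki \cite{PY} solved the perpetual problem in which the checks occur at Poisson times. In their model, as for a Bermudan option, the dates are imposed on the holder.

Here we ask how much must be lost through limited monitoring, however cleverly the dates are chosen. The holder has $n$ observations, and after each of them she either exercises or picks the date of the next. Let $R_n$ be the American put value minus the best value she can reach, starting from the continuation region. We obtain two kinds of results, for perpetual and finite-maturity options alike.

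First, $R_n=O(1/n)$ for every L\'evy process. If there are negative jumps, this order cannot be improved, provided that there is a Gaussian part or the L\'evy measure is infinite or atomless (Theorem \ref{thm_jump}).

Second, and this is the main result, the behavior is entirely different without negative jumps. If there is a Gaussian part and the jumps have Blumenthal--Getoor index below $2$, for instance in the Black--Scholes model, then
\begin{equation}\label{main}
\log R_n=-\sqrt{n/8}-3^{5/3}2^{-5/2}\zeta\, n^{1/6}+o(n^{1/6}),
\end{equation}
where $-\zeta=-2.338\ldots$ is the largest zero of the Airy function $\Ai$ (Theorem \ref{thm_gauss}). Neither term depends on the volatility, drift, jumps, interest rate, strike, maturity or initial price. The first term needs no condition on the index, and as an upper bound it holds for every process without negative jumps. In these Gaussian models, accuracy $\eps$ therefore requires $(8+o(1))\log^2(1/\eps)$ observations. For stable-like spectrally positive processes, $\sqrt n$ is replaced by $n^{1/\alpha}$ (Theorem \ref{thm_stable}). In that case we identify the constant for finite maturities only.

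The constant $8$ has a simple explanation. At log-distance $y$ from the boundary, a wait of $y^2/(2\sigma^2L)$ misses a crossing with probability about $e^{-L}$. It also multiplies the mean of $\sqrt y$ by about $1-1/(16L)$. Balancing the two effects gives $\diff L/\diff n=1/(16L)$, that is, $L=\sqrt{n/8}$. No policy does better because $\sqrt y$ is the ground state of Hardy's inequality on the half-line. A missed crossing is cheaper when $y$ is small. This creates a potential that is linear in $\log y$, and leads to the Airy term.

For imposed dates, the known errors are polynomial. Dupuis and Wang obtained, for perpetual diffusion problems, a loss of order $1/\lambda$ under Poisson dates of rate $\lambda$ \cite{DW1} and of order $h$ on a grid of mesh $h$ \cite{DW2}. Finite-maturity corrections were derived by matched asymptotics in \cite{H,HRW}. Recent work treats the Poisson limit for Hunt processes \cite{LR} and Erlang intervals \cite{LST}. Controlled observation times have mainly been studied in sequential analysis, going back to \cite{AS}. The closest formulation to ours is that of Bayraktar and Kravitz \cite{BK}, who consider quickest detection with $n$ observation rights, derive a recursion of the type \eqref{dp}, and prove convergence to the continuous problem. Bartroff \cite{B} samples a drifting Brownian motion in stages until it crosses a distant level. We know of no earlier result of the form \eqref{main}. As for the tools, steps proportional to the squared distance recall the walk on spheres \cite{Mu}, power test functions are standard for sharp Hardy inequalities \cite{BD}, and Airy corrections arise in a similar way for branching Brownian motion \cite{MZ}.

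Section \ref{sec_problem} formulates the problem. Section \ref{sec_general} deals with general L\'evy processes and Section \ref{sec_one} with spectrally one-sided ones. Section \ref{sec_call} transfers the results to calls.

\section{Our Problem}\label{sec_problem}

Let $X$ be a L\'evy process with $X_0=0$, Gaussian coefficient $\sigma\ge0$, L\'evy measure $\nu$ and natural filtration $(\mathcal F_s)$, augmented as usual. The stock price is $\exp(x+X)$. Fix a strike $K>0$, a discount rate $r>0$ and a maturity $T\in(0,\infty]$. Calendar times $t,u$ are always finite and lie in $[0,T]$. Put
\[
G(x):=(K-e^x)^+,\qquad P_\delta f(x):=e^{-r\delta}\,\E f(x+X_\delta).
\]
The American value is
\[
V(t,x):=\sup_{\rho\le T-t}\E[e^{-r\rho}G(x+X_\rho);\rho<\infty],
\]
where $\rho$ ranges over stopping times. The letters $c,C$ denote positive constants that may change from line to line.

A \emph{policy with $n$ dates} is a sequence of finite stopping times $0=T_0\le T_1\le\dots\le T_n\le T-t$ such that $T_{k+1}$ is $\mathcal F_{T_k}$-measurable. The option is exercised at $T_n$; earlier exercise is achieved by repeating a date. Define
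\[
V_n(t,x):=\sup\E[e^{-rT_n}G(x+X_{T_n})],\qquad R_n:=V-V_n,
\]
with the supremum over all such policies. Then $V_0=G$, $0\le R_{n+1}\le R_n$, and
\begin{equation}\label{dp}
V_{m+1}(t,x)=\sup_{u\ge t}P_{u-t}V_m(u,\cdot)(x).
\end{equation}
Indeed, the functions defined by \eqref{dp} are bounded and uniformly continuous. They dominate the value of any policy by successive conditioning, and nearly optimal dates $u$ can be selected measurably from a countable set. In particular, the value is the same if the holder sees only the prices at the dates $T_k$ and not the path between them.

\begin{remark}[Classical case]\label{rem_classical}
We use the following standard facts; see \cite[Chapter I]{PS} and \cite{LM}. The function $V$ is continuous, nonincreasing in $t$, nonincreasing and $K$-Lipschitz in $x$, and convex in $e^x$. By \cite{M}, the perpetual value equals $K-e^x$ on a half-line $(-\infty,b_\infty]$ with $b_\infty>-\infty$. Hence $V(t,x)-(K-e^x)$ is nondecreasing in $x$ and vanishes exactly on a half-line $(-\infty,b(t)]$. The boundary $b$ is nondecreasing and right-continuous, with values in $[b_\infty,\log K]$. It is constant if $T=\infty$, and $b(T)=\log K$ otherwise. The process $e^{-rs}V(t+s,x+X_s)$ is a supermartingale, and it is a martingale up to the optimal time
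\[
\tau=\tau(t,x):=\inf\{s\ge0:x+X_s\le b(t+s)\}\wedge(T-t).
\]
\end{remark}

Note that $R_n(t,x)=0$ if $x\le b(t)$ or $t=T$.

\section{General L\'evy case}\label{sec_general}

The cost of not looking between the times $t$ and $u$ is
\[
D(t,u,x):=V(t,x)-P_{u-t}V(u,\cdot)(x)\ge0.
\]
For $t\le t'\le u$ we have
\begin{equation}\label{split}
D(t,u,x)=D(t,t',x)+P_{t'-t}D(t',u,\cdot)(x),
\end{equation}
so $D$ is nondecreasing in $u$. Equation \eqref{dp} becomes
\begin{equation}\label{rec}
R_{m+1}(t,x)=\inf_{u\ge t}\big\{D(t,u,x)+P_{u-t}R_m(u,\cdot)(x)\big\}.
\end{equation}

\begin{lemma}\label{lem_delay}
There is a constant $C_0\ge K$ such that the following hold.
\begin{enumerate}
\item[(i)] $G(x)-P_\delta G(x)\le C_0(1-e^{-r\delta})$ for $x\le\log K$.
\item[(ii)] $D(t,t+\delta,x)\le C_0(1-e^{-r\delta})\,\E[e^{-r\tau};\tau<\delta]$ for all $x$.
\item[(iii)] On $\{x\le b(t)\}$, the function $D(t,t+\delta,x)$ is concave in $e^x$ and tends to $K(1-e^{-r\delta})$ as $x\to-\infty$. In particular, it is at least $K(1-e^{-r\delta})(1-e^{x-b(t)})$ there.
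\end{enumerate}
\end{lemma}

\begin{proof}
Let $X'$ be $X$ with its jumps above $1$ removed, so that $\E e^{X'_\delta}=e^{k\delta}$ for some real $k$. Then
\[
P_\delta G(x)\ge e^{-(r+\nu(1,\infty))\delta}(K-e^{x+k\delta}).
\]
This gives (i) for $\delta\le1$, and for $\delta>1$ we use $G\le K$. By the martingale property,
\[
D(t,t+\delta,x)=\E[e^{-r\tau}D(t+\tau,t+\delta,x+X_\tau);\tau<\delta],
\]
and (ii) follows from (i) and $V\ge G$. For (iii), $V(t,x)=K-e^x$ is affine in $e^x$, while $P_\delta V(t+\delta,\cdot)(x)$ is convex in $e^x$ and tends to $Ke^{-r\delta}$. The lower bound follows since $D\ge0$ at $b(t)$.
\end{proof}

\begin{theorem}\label{thm_jump}
Let $T\in(0,\infty]$.
\begin{enumerate}
\item[(i)] For every L\'evy process and every $x$, $R_n(0,x)\le C_0/n$.
\item[(ii)] Suppose that $\nu(-\infty,0)>0$. Suppose also that $\sigma>0$, or $\nu(\R)=\infty$, or $\nu$ has no atoms. Then $\inf_{n\ge1}nR_n(0,x)>0$ for every $x>b(0)$.
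\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use the dates $t_k\wedge T$, where $e^{-rt_k}=1-k/n$, and exercise at the first date $N\ge\tau$. By Lemma \ref{lem_delay}(i), the loss is at most $C_0\E[e^{-r\tau}-e^{-rN}]\le C_0/n$. If $N=\infty$, we exercise at $t_{n-1}$ instead, which is no worse because $G\ge0$.

(ii) Write $Y:=x+X$. Each $X_s$, $s>0$, is unbounded below. Hence $V>0$ before maturity, and $\tau$ is the first zero of $R_0(t,Y_t)$. The following hold almost surely.
\begin{itemize}
\item No jump of $Y$ lands on the graph of $b$. Indeed, the expected number of such jumps is $\E\int\nu(\{b(t)-Y_t\})\diff t=0$, because $\nu$ or the law of $X_t$ has no atoms \cite[Theorem 27.4]{S}.
\item All jumps lie in the support of $\nu$, and none occurs at a discontinuity of $b$.
\item $\inf_{t\le s}R_0(t,Y_t)>0$ for $s<\tau$. This follows from quasi-left-continuity along the first times at which $R_0(t,Y_t)\le1/j$.
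\end{itemize}

Choose $y>0$ with $\nu(-\infty,-y)>0$, and $t_0\in(0,T)$ with $b(t_0)-b(0)<y$. The event $\{\tau\le t_0\}$ has positive probability, and on it $\nu(-\infty,b(\tau-)-Y_{\tau-})>0$. If $Y$ jumps at $\tau$, this follows from the first two properties. Otherwise it follows from $Y_{\tau-}\le b(\tau)<b(\tau-)+y$. Considering rational times just before $\tau$, we find deterministic $t'<t''<T$ and $\eta>0$, and an event $E$ of positive probability, on which
\[
R_0(t,Y_t)\ge\eta\quad(t\le t''),\qquad \nu(-\infty,b(t)-Y_t-2\eta)\ge\eta\quad(t'\le t\le t'').
\]

Let $(t,z)$ be a value of $(t,Y_t)$ satisfying both conditions. For small $s$ we have $\p(z+X_s\le b(t)-\eta)\ge cs$: it suffices that exactly one jump is below $-2\eta$, that this jump is below $b(t)-z-2\eta$, and that the rest of $X_s$ is at most $\eta$. By \eqref{split} and Lemma \ref{lem_delay}(iii), $D(t,t+2s,z)\ge cs^2$. By monotonicity, $D(t,u,z)\ge c(u\wedge t''-t)^2$ for all $u\ge t$.

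Now take any policy with $n$ dates, and insert the extra date $t'$ if it precedes exercise (otherwise repeat the last date). The loss is unchanged, and by telescoping it equals
\[
\E\Big[\sum_{k=0}^{n}e^{-rT_k}D(T_k,T_{k+1},Y_{T_k})+e^{-rT_{n+1}}R_0(T_{n+1},Y_{T_{n+1}})\Big].
\]
On $E\cap\{T_{n+1}\le t''\}$ the last term is at least $\eta e^{-rt''}$. On the rest of $E$, the dates cut $[t',t'']$ into at most $n+1$ pieces, and the sum is at least $c/(n+1)$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Spectrally one-sided case}\label{sec_one}

Throughout this section $X$ has no negative jumps, and
\[
\psi(\theta):=\log\E e^{-\theta X_1},\qquad\theta\ge0.
\]
If $X$ is nondecreasing, then $R_0=0$. We exclude this case, so that $\psi(\theta)=r$ has a unique positive root $\Phi$, and $\psi'(\Phi)>0$. The sharp results require the following condition.

\begin{assump}\label{ass}
$\psi(\theta)\sim a\theta^\alpha$ as $\theta\to\infty$, for some $a>0$ and $\alpha\in(1,2]$.
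\end{assump}

It holds with $\alpha=2$ if and only if $\sigma>0$. With $\alpha<2$, it covers the spectrally positive stable and tempered stable processes of index $\alpha$. Define
\begin{equation}\label{constants}
\beta:=\frac{\alpha}{\alpha-1},\quad
\Lambda:=\max_{0<p<1}\frac{p\,\Gamma(\alpha-p)}{\Gamma(1-p)},\quad
A:=(\beta-1)\beta^{-\alpha}\Lambda,\quad
\kappa_\alpha:=(\alpha A)^{1/\alpha},
\end{equation}
and let $p$ denote a maximizer. For $\alpha=2$ we have $\beta=2$, $p=1/2$, $\Lambda=1/4$, $A=1/16$ and $\kappa_2=1/\sqrt8$.

\begin{theorem}\label{thm_gauss}
Suppose that $X$ has no negative jumps, and let $T\in(0,\infty]$.
\begin{enumerate}
\item[(i)] $\limsup_{n}n^{-1/2}\log\sup_xR_n(0,x)\le-1/\sqrt8$.
\item[(ii)] If $\sigma>0$ and $x>b(0)$, then $\log R_n(0,x)\sim-\sqrt{n/8}$.
\item[(iii)] If $\sigma>0$, $x>b(0)$ and $\int_{(0,1]}z^\gamma\nu(\diff z)<\infty$ for some $\gamma<2$, then
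\[
\log R_n(0,x)=-\sqrt{n/8}-3^{5/3}2^{-5/2}\zeta\,n^{1/6}+o(n^{1/6}).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_stable}
Suppose that $X$ has no negative jumps, that Assumption \ref{ass} holds with $\alpha\in(1,2)$, and that $x>b(0)$. If $T<\infty$, then
\[
\log R_n(0,x)\sim-\kappa_\alpha n^{1/\alpha}.
\]
If $T=\infty$, all limit points of $n^{-1/\alpha}\log R_n(0,x)$ in $[-\infty,0]$ lie in $[-\kappa_\alpha,0)$.
\end{theorem}

For the second-order term we use, for $\mu>0$, the notation
\[
\ell_m:=\sqrt{m/8},\qquad \omega_m:=\Big(\frac3{8\ell_m}\Big)^{1/3},\qquad
\ell^\mu_m:=\ell_m(1+3\mu\omega_m^2)=\ell_m+3^{5/3}2^{-5/2}\mu\,m^{1/6}.
\]
Direct computation gives
\begin{equation}\label{ell}
\exp(\ell^\mu_{m\pm1}-\ell^\mu_m)=1\pm\frac{1+\mu\omega_m^2}{16\ell_m}+O(1/m),\qquad
\ell_m^\mu-\frac{3w}{2\omega_m}=\ell_m\big(1+\omega_m^2(3\mu-4w)\big).
\end{equation}
Note that $\omega_m^2/\ell_m$ has order $m^{-5/6}$, so it dominates errors of order $1/m$.

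\subsection{Upper bounds}

Fix $q\ge\Phi$, with $q=\Phi$ if $T=\infty$. Let $\p^q$ be the measure with density $e^{-qX_s-\psi(q)s}$ on $\mathcal F_s$. Under it the Laplace exponent is $\psi_q(\theta):=\psi(q+\theta)-\psi(q)\ge\psi'(q)\theta$. Put
\[
\varphi(t,x):=e^{-qx-(\psi(q)-r)t}.
\]
Then $e^{-rs}\varphi(t+s,x+X_s)/\varphi(t,x)$ is the density of $\p^q$, and $\varphi\ge c$ on $\{x\le\log K\}$.

Fix $\alpha\in(1,2]$, with $\beta$ and $p$ as in \eqref{constants}; Assumption \ref{ass} is not needed yet. For a measurable weight $g$ with $1/M\le g\le M$, define
\[
f(z):=\int_0^\infty(1-e^{-\xi z^+})\,\xi^{-1-p}g(\xi)\,\diff\xi .
\]
This function is nondecreasing and comparable to $(z^+)^p$. Hence $\varphi(t,x)f(x-b(t))$ is bounded. Moreover,
\begin{equation}\label{start}
R_0(t,x)\le C\varphi(t,x)f(x-b(t)).
\end{equation}
For $x\le1+\log K$ this follows from $R_0(t,x)\le K(x-b(t))^+$. For larger $x$ it follows from $V\le C\varphi$, which holds by optional stopping because $G\le C\varphi$.

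Given a bounded continuous function $L:(0,\infty)\to[1,\infty)$, set, with $L=L(y)$,
\[
\theta=\theta(y):=\frac{\beta L}y,\qquad \delta=\delta(y):=\frac{(\beta-1)L}{\psi_q(\theta)},\qquad
Q(y):=\delta\int_0^\theta\psi_q(\xi)e^{-\xi y}\xi^{-1-p}g(\xi)\,\diff\xi.
\]
The holder will wait for the time $\delta(y)$, which is chosen so that $\delta\psi_q(\theta)-\theta y=-L$.

\begin{lemma}\label{lem_step}
Suppose that $R_m(t,x)\le B\varphi(t,x)f(x-b(t))$ for all $(t,x)$. Then for each $t<T$ and $x>b(t)$ there is $y\in(0,x-b(t)]$ such that
\[
R_{m+1}(t,x)\le\varphi(t,x)\Big\{B\big[f(y)-Q(y)+Cy^pe^{-L}\big]+C(\delta\wedge1)e^{-L}\Big\}.
\]
The constant $C$ does not depend on $m$, $B$ or $L$, and depends on $g$ only through $M$.
\end{lemma}

\begin{proof}
Let $y$ be the infimum of those $y'>0$ for which $t+\delta(y')\ge T$ or $b(t+\delta(y'))\ge x-y'$. Put $u:=t+\delta(y)$. The function $\delta(\cdot)$ is continuous with $\delta(0+)=0$, and $b$ is nondecreasing and upper semicontinuous. It follows that $y>0$, $u\le T$, and
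\[
b(s)\le x-y\ \text{ for }t\le s<u,\qquad b(u)\ge x-y\ \text{ if }u<T.
\]
We use this date $u$ in \eqref{rec}. On $\{\tau<\delta\}$ we have $X_\tau\le-y$. Lemma \ref{lem_delay}(ii), the lower bound on $\varphi$ and Doob's inequality give
\[
D(t,u,x)\le C(\delta\wedge1)\varphi(t,x)\,\p^q\Big(\inf_{s\le\delta}X_s\le-y\Big)\le C(\delta\wedge1)\varphi(t,x)e^{-L}.
\]
Since $f$ is nondecreasing and $R_m$ vanishes at maturity,
\[
P_\delta R_m(u,\cdot)(x)\le B\varphi(t,x)\,\E^qf(y+X_\delta).
\]
For all real $z$,
\[
f(z)\le\int_0^\theta(1-e^{-\xi z})\xi^{-1-p}g(\xi)\diff\xi+\int_\theta^\infty\xi^{-1-p}g(\xi)\diff\xi+\frac{M\theta^{-p}}{1-p}e^{-\theta z}.
\]
This is clear for $z\ge0$. For $z<0$ it follows from $e^{-\xi z}-1\le(\xi/\theta)e^{-\theta z}$, valid for $\xi\le\theta$. Now take $z=y+X_\delta$, and use $\E^qe^{-\xi z}\ge e^{-\xi y}(1+\delta\psi_q(\xi))$, $\E^qe^{-\theta z}=e^{-L}$ and $e^{-\theta y}\le e^{-L}$. We obtain
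\[
\E^qf(y+X_\delta)\le f(y)-Q(y)+C\theta^{-p}e^{-L},
\]
and $\theta^{-p}\le y^p$.
\end{proof}

To bound $Q$ from below, suppose that for some $\varrho\in(0,1]$
\begin{equation}\label{ratio}
\psi_q(\xi)\ge\varrho\,(\xi/\theta)^\alpha\psi_q(\theta)\qquad\text{for all }0<\xi\le\theta.
\end{equation}
Inserting this and extending the integral beyond $\theta=\beta L/y$, we get
\begin{equation}\label{gain}
Q(y)\ge\varrho(\beta-1)\beta^{-\alpha}L^{1-\alpha}\,y^\alpha\int_0^\infty e^{-\xi y}\xi^{\alpha-1-p}g(\xi)\diff\xi-Cy^pe^{-L}.
\end{equation}
Condition \eqref{ratio} holds in the following three cases.
\begin{enumerate}
\item[(a)] For any $X$, it holds with $\alpha=2$, $q=\Phi$ and $\varrho=1$. Indeed,
\[
\psi_q(\theta)=\psi'(q)\theta+\frac{\sigma^2\theta^2}2+\int(e^{-\theta z}-1+\theta z)e^{-qz}\nu(\diff z),
\]
and each term divided by $\theta^2$ is nonincreasing.
\item[(b)] Under Assumption \ref{ass} with $T<\infty$, it holds for any $\varrho<1$ once $q$ is large. Indeed, $\psi'(\theta)\sim a\alpha\theta^{\alpha-1}$ by convexity. So $\psi_q(\theta)/((q+\theta)^\alpha-q^\alpha)\to a$ uniformly in $\theta$ as $q\to\infty$, and $((q+\theta)^\alpha-q^\alpha)/\theta^\alpha$ is decreasing in $\theta$.
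\item[(c)] Under Assumption \ref{ass} with $q=\Phi$, it holds for some $\varrho>0$, because $\psi_\Phi(\theta)$ is comparable to $\theta+\theta^\alpha$.
\end{enumerate}

\subsubsection{Leading term}
Take $g\equiv1$, so that $f(y)=y^p\Gamma(1-p)/p$. Then \eqref{gain} reads $Q\ge f\cdot(\varrho AL^{1-\alpha}-Ce^{-L})$. Also $\delta\le y/\psi'(q)$, and so $\delta\wedge1\le Cf(y)$.

Let $0<\varrho'<\varrho$ and $L_m:=(\alpha\varrho'Am)^{1/\alpha}$, so that $L_{m+1}-L_m\le\varrho'AL_m^{1-\alpha}$. Let $B_m$ be the least constant with $R_m(t,x)\le B_me^{-L_m}\varphi(t,x)f(x-b(t))$ for all $(t,x)$. It is finite by \eqref{start}. Lemma \ref{lem_step} with the constant function $L=L_m+\log m$ gives, for large $m$,
\[
B_{m+1}\le e^{\varrho'AL_m^{1-\alpha}}\Big[B_m\big(1-\varrho AL^{1-\alpha}+Ce^{-L}\big)+\frac Cm\Big]\le\Big(1-\frac1m\Big)B_m+\frac Cm ,
\]
because $mL_m^{1-\alpha}\to\infty$. Hence $(B_m)$ is bounded. Letting $\varrho'\uparrow\varrho$,
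\[
\limsup_nn^{-1/\alpha}\log\sup_xR_n(0,x)\le-\varrho^{1/\alpha}\kappa_\alpha .
\]
With (a), (b) and (c), this proves Theorem \ref{thm_gauss}(i) and the upper bounds in Theorem \ref{thm_gauss}(ii) and Theorem \ref{thm_stable}.

\subsubsection{Airy term}
Let $\sigma>0$ and use case (a). Fix $\mu\in(0,\zeta)$ and $\eta>0$ with $\mu+3\eta<\zeta$. Choose a smooth function $\chi$ with $\inf\chi>0$ that is constant near $-\infty$ and satisfies
\[
\chi(w)=\Ai(w-\mu-2\eta)+\eta',\qquad w\ge-\eta.
\]
The Airy term is positive on this range, and $\Ai''(v)=v\Ai(v)$. Hence, for $w\ge-\eta$,
\[
(w-\mu-\eta)\chi-\chi''=\eta\Ai(w-\mu-2\eta)+\eta'(w-\mu-\eta),
\]
which is nonnegative if $\eta'>0$ is small. Since $\chi''/\chi$ is bounded, there is a constant $\bar w$ such that
\begin{equation}\label{super}
\chi''(w)/\chi(w)\le\hat w-\mu-\eta\quad\text{for }w\ge-\eta,\qquad\text{where }\hat w:=w^+\wedge\bar w.
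\end{equation}

Let $f_m$ be the function $f$ with weight $g(\xi)=\chi(\omega_m\log\xi)$. Since $w\chi'(w)$ is bounded, $f_m\le(1+C/m)f_{m+1}$. Write $\omega=\omega_m$ and $w=\omega\log(1/y)$. Then $f_m(y)=2\sqrt{\pi y}\,\chi_\omega(w)$, where
\[
\chi_\omega(w):=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-v})v^{-3/2}\chi(w+\omega\log v)\,\diff v .
\]
As $\omega\to0$, we have $\chi_\omega\to\chi$ and $\chi_\omega''\to\chi''$ uniformly. Therefore, uniformly in $y$,
\begin{equation}\label{second}
y^2\int_0^\infty e^{-\xi y}\xi^{1/2}g(\xi)\diff\xi=-y^2f_m''(y)=f_m(y)\Big(\frac14-\omega^2\frac{\chi''(w)}{\chi(w)}+o(\omega^2)\Big).
\end{equation}
We now choose
\[
L(y):=\ell_m^\mu-\frac{3\hat w}{2\omega}+\log m=\ell_m\big(1+\omega^2(3\mu-4\hat w)+o(\omega^2)\big).
\]
Since $\delta\le y^2/(2\sigma^2L)$ and $e^{\hat w/\omega}\le1\vee y^{-1}$, we have $(\delta\wedge1)e^{-L}\le Cf_m(y)e^{-\ell_m^\mu}/m$.

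We claim that, for large $m$ and all $y>0$,
\begin{equation}\label{gain2}
\frac{Q(y)}{f_m(y)}\ge\frac{1+(\mu+3\eta)\omega^2}{16\ell_m}.
\end{equation}
If $y\le m$, then $w\ge-\eta$. By \eqref{gain} and \eqref{second}, the left side is at least
\[
\frac{1+\omega^2(4\hat w-3\mu-4\chi''/\chi)+o(\omega^2)}{16\ell_m},
\]
and \eqref{super} applies. If $y>m$, then $\theta$ is small, so that $\psi_q(\xi)\ge\xi\psi_q(\theta)/(2\theta)$ for $\xi\le\theta$. Thus $\delta\psi_q(\xi)\ge\xi y/4$, which gives the stronger bound $Q(y)\ge cf_m(y)$.

Let $B_m$ now be the least constant with $R_m(t,x)\le B_me^{-\ell_m^\mu}\varphi(t,x)f_m(x-b(t))$ for all $(t,x)$. Lemma \ref{lem_step}, \eqref{gain2} and \eqref{ell} give, for large $m$,
\[
B_{m+1}\le\Big(1-\frac{3\eta\omega_m^2}{16\ell_m}+\frac Cm\Big)B_m+\frac Cm\le\Big(1-\frac1m\Big)B_m+\frac Cm.
\]
Hence $R_n\le Ce^{-\ell_n^\mu}$. Letting $\mu\uparrow\zeta$ proves the upper bound in Theorem \ref{thm_gauss}(iii).

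\subsection{Lower bounds}

From now on Assumption \ref{ass} is in force, and $t_1\in(0,T)$ is fixed. Since $\psi(\theta)/\theta\to\infty$, each $X_s$ with $s>0$ is unbounded below. In particular $b(t_1)<\log K$.

The Laplace exponent of the process $X_{s\eps^\alpha/a}/\eps$ tends to $\theta^\alpha$ as $\eps\to0$. Convergence of Laplace transforms on an interval to that of a probability law implies weak convergence \cite{MRS}. So its characteristic exponents $\Psi_\eps$ converge locally uniformly to that of the stable process with generator
\[
\mathcal L_\alpha h(z)=\frac1{\Gamma(-\alpha)}\int_0^\infty\big(h(z+v)-h(z)-vh'(z)\big)\frac{\diff v}{v^{1+\alpha}}\quad(\alpha<2),\qquad \mathcal L_2h=h''.
\]
We need two consequences. First, $|\E e^{i\xi X_s}|\le e^{-cs|\xi|^\alpha}$ for large $|\xi|$, so $X_s$ has a bounded continuous density. Second, for $h\in C_c^\infty(\R)$ and $s=a\delta/\eps^\alpha$,
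\begin{equation}\label{generator}
\E h(z+X_\delta/\eps)=h(z)+s\big(\mathcal L_\alpha h(z)+o(1)\big)\qquad\text{as }(s,\eps)\to(0,0),
\end{equation}
uniformly in $z$. This follows from Fourier inversion and dominated convergence, since $|\Psi_\eps(\xi)|\le C(1+\xi^2)$.

We begin with estimates near the exercise boundary. Part (i) is proved by comparing shifts in time and in space, in the spirit of \cite{DS}.

\begin{lemma}\label{lem_boundary}
There are $C_1,c_0>0$ such that the following hold for $t\le t_1$.
\begin{enumerate}
\item[(i)] $b(u)-b(t)\le C_1(u-t)$ for all $u\ge t$.
\item[(ii)] $R_0(t,x)\ge c_0(x-b(t))^2$ for $b(t)\le x\le\log K$.
\item[(iii)] If $\sigma>0$, $\delta$ is small and $t+\delta\le t_1$, then $D(t,t+\delta,x)\ge c_0\delta$ for $x\le b(t)-\sqrt\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a rule that exercises at a stopping time $\rho\le T-t$ on an event $E\in\mathcal F_\rho$. Put $J:=\E[e^{-r\rho}(K-e^{x+X_\rho});E]$ and $\pi:=\E[e^{-r\rho};E]$. Applying the same rule from the initial price $ke^x$ gives
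\begin{equation}\label{scale}
V(t,x+\log k)-(K-ke^x)\ge k\big(J-(K-e^x)\big)+(k-1)K(1-\pi).
\end{equation}

(i) We may assume that $T<\infty$ and, since $b$ is bounded, that $\eta:=u-t$ is small. Let $s_0:=(T-t_1)/3$. Lemma \ref{lem_delay}(i) gives $V(T-\eta,\cdot)\le P_\eta G+C\eta$. Let $s:=T-t'-\eta\ge s_0$. Using the time $\tau(t',x)\wedge s$ in the problem started at $(t'+\eta,x)$, we get
\begin{equation}\label{timelip}
V(t',x)-V(t'+\eta,x)\le P_s[V(T-\eta,\cdot)-G](x)\le P_\eta P_sG(x)-P_sG(x)+C\eta\le C\eta.
\end{equation}
The last step holds because $P_sG$ has two uniformly bounded derivatives: $G'$ is bounded, $G''$ is a finite measure, and $X_{s_0}$ has a bounded density.

Let $x>b(t)$, $\tau=\tau(t,x)$ and $\pi_0:=\p(\tau>s_0)$. Starting from $(t+\eta,x)$, exercise at $\tau$ if $\tau\le s_0$, and otherwise act optimally once the time $s_0$ has elapsed. By \eqref{timelip}, this rule satisfies
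\[
J\ge V(t,x)-C\eta\pi_0>K-e^x-C\eta\pi_0,\qquad 1-\pi\ge(1-e^{-rs_0})\pi_0.
\]
So the right side of \eqref{scale}, applied at time $t+\eta$, is positive for $k=1+C_1\eta\le2$ with $C_1$ large. Thus $b(t+\eta)<x+C_1\eta$, and we let $x\downarrow b(t)$.

(ii) Let $y:=x-b(t)$. Choose $\theta_1>0$ with $\psi(\theta_1)+C_1\theta_1\le r$, so that $e^{-rs-\theta_1(X_s-C_1s)}$ is a supermartingale. Use the optimal rule for $(t,x-y/2)$, with $E$ the event that the boundary is reached. By (i), $X_\tau-C_1\tau\le-y/2$ on $E$, and so $\pi\le e^{-\theta_1y/2}$. With $k=e^{y/2}$, \eqref{scale} gives $R_0(t,x)\ge K(e^{y/2}-1)(1-e^{-\theta_1y/2})$.

(iii) Let $u:=t+\delta$, $x_2:=b(t)$, $x_1:=x_2-\sqrt\delta$ and $d:=e^{x_2}-e^{x_1}$. The slope of $V(u,\cdot)$ at $x$ is at least $-(e^x\wedge K)$. Hence, for all $z$,
\[
V(u,x_2+z)-V(u,x_1+z)\ge-d\,(e^z\wedge Ke^{-x_1}).
\]
For $z\in[\sqrt\delta/2,\sqrt\delta]$, the left side exceeds the right side by $R_0(u,x_2+z)$, which is at least $c\delta$ by (i) and (ii). Since $\sigma>0$, $X_\delta$ lies in this interval with probability at least $c$. Removing the jumps above $1$ shows that $\E[e^{X_\delta}\wedge Ke^{-x_1}]\le1+C\delta$. Therefore
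\[
D(t,u,x_1)-D(t,u,x_2)=d+e^{-r\delta}\E[V(u,x_2+X_\delta)-V(u,x_1+X_\delta)]\ge c\delta-C\delta^{3/2}.
\]
This proves the claim at $x_1$. The concavity in Lemma \ref{lem_delay}(iii) extends it to $x\le x_1$.
\end{proof}

The next lemma formalizes the holder's dilemma: a short wait makes little progress, and a long wait is costly.

\begin{lemma}\label{lem_compare}
Let $x_0>b(0)$. There are $\bar y,c>0$, independent of $n$, with the following property. Let $h_0,\dots,h_n$ be continuous functions on $\R$ with $h_j(y)\le c_0y^21_{\{0<y\le\bar y\}}$. Suppose that whenever $j\ge1$ and $h_j(y)>0$, there is $\delta_j(y)\in(0,t_1/(2n)]$ such that, for all $t\le t_1-\delta_j(y)$,
\begin{align}
P_\delta\big[h_{j-1}^+\vee h_j^+\big]\big(y+b(t)-b(t+\delta)\big)&\ge h_j(y)\qquad\text{for }0\le\delta\le\delta_j(y),\label{short}\\
D(t,t+\delta_j(y),b(t)+y)&\ge h_j(y).\label{long}
\end{align}
Then $R_n(0,x_0)\ge c\sup h_n$.
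\end{lemma}

\begin{proof}
We first show by induction on $m\le n$ that
\[
R_m(t,b(t)+y)\ge\max_{m\le j\le n}h_j(y)\qquad\text{for all }y\in\R\text{ and }t\le t_1\Big(1-\frac m{2n}\Big).
\]
For $m=0$ this is Lemma \ref{lem_boundary}(ii), provided $b(t_1)+\bar y<\log K$. For the induction step, let $j\ge m+1$ and $h_j(y)>0$, and consider a date $u$ in \eqref{rec}. If $u-t\le\delta_j(y)$, use the induction hypothesis and \eqref{short}. Otherwise use \eqref{long} and the monotonicity of $D$.

Now fix $y_*$ with $h_*:=h_n(y_*)>0$. We have shown that $R_n\ge h_*$ on the curve $x=b(t)+y_*$, $t\le t_1/2$. For $t\le t_1/2$ and $x\ge b(t)+y_*$, let $\rho$ be the first $s\le t_1/2-t$ with $x+X_s\le b(t+s)+y_*$, and let $\rho=\infty$ if there is none. On $\{\rho<\infty\}$ the process is exactly on the curve at time $\rho$, because $b$ is continuous on $[0,t_1]$ and $X$ has no negative jumps. Put $F(t,x):=h_*\E e^{-r\rho}$. We claim that $R_m\ge F$ for $m\le n$.

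Let $m=0$. If $x\le\log K$, then $R_0\ge c_0y_*^2\ge h_*$. If $x>\log K$, then $R_0=V\ge G(b(t_1)+\bar y)\E e^{-r\rho}\ge F$, provided $\bar y$ is small.

For the induction step, fix $u\ge t$ and set
\[
W(t',x'):=V(t',x')-P_{u-t'}V_m(u,\cdot)(x'),\qquad t'\le u.
\]
Then $e^{-rs}W(t+s,x+X_s)$ is a bounded supermartingale. Moreover $W\ge R_{m+1}\ge R_n$ and $W(u,\cdot)=R_m(u,\cdot)$. Stopping at $\rho\wedge(u-t)$ and using the Markov property gives $W(t,x)\ge F(t,x)$. The infimum of $W(t,x)$ over $u$ is $R_{m+1}(t,x)$, which proves the claim.

Finally, if $\bar y<x_0-b(0)$, then $F(0,x_0)\ge h_*e^{-rt_1}\p(x_0+X_{t_1/2}\le b(0))=ch_*$.
\end{proof}

\subsubsection{Leading term}
Fix $\eta>0$. We first construct a test function that is almost extremal for the Hardy constant $\Lambda$. For $0<p'<1$ and $z>0$,
\[
\mathcal L_\alpha z^{p'}=\mathfrak m(p')z^{p'-\alpha},\qquad\mathfrak m(p'):=-\frac{p'\,\Gamma(\alpha-p')}{\Gamma(1-p')}.
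\]
Thus $\mathfrak m(p)=-\Lambda$ and $\mathfrak m'(p)=0$. Also $\mathfrak m''(p)>0$: it equals $2$ if $\alpha=2$, and otherwise it equals $\Gamma(-\alpha)^{-1}\int_0^\infty(1+v)^p\log^2(1+v)\,v^{-1-\alpha}\diff v$.

Take a sign-changing $\chi\in C_c^\infty(\R)$ with $\{\chi>0\}=(-1,1)$ and $\chi''(\pm1)>0$. Let $h(z):=z^p\chi(\omega\log z)$ for $z>0$, and $h(z):=0$ otherwise. Taylor expansion of $\chi$ in the formula for $\mathcal L_\alpha$ gives
\[
z^{\alpha-p}\big(\mathcal L_\alpha h(z)+(1+\eta)\Lambda z^{-\alpha}h(z)\big)=\Big(\eta\Lambda\chi+\frac{\omega^2}2\mathfrak m''(p)\chi''\Big)(\omega\log z)+O(\omega^3).
\]
Since $\chi''+C\chi>0$ on $[-1,1]$ for large $C$, we can fix $\omega>0$ so small that
\begin{equation}\label{hardy}
\mathcal L_\alpha h(z)>-(1+\eta)\Lambda z^{-\alpha}h(z)\qquad\text{on }[e^{-1/\omega},e^{1/\omega}],
\end{equation}
which is the closure of $\{h>0\}$. Normalize $h$ so that $\max h=1$.

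We take $m_0$ large and then $n$ large. Put $\eps:=1/n$ and
\begin{gather*}
L_j:=(1+\eta)\big(\alpha A(j+m_0)\big)^{1/\alpha},\qquad
h_j(y):=n^{-4}e^{-(1+\eta)L_j}h(y/\eps),\\
\delta_j(y):=a^{-1}(\beta-1)\beta^{-\alpha}y^\alpha L_j^{1-\alpha}.
\end{gather*}
Where $h_j(y)>0$, the number $y$ is comparable to $1/n$. So the size conditions on $h_j$ and $\delta_j$ in Lemma \ref{lem_compare} hold.

To check \eqref{short}, put $z=y/\eps$ and $s=a\delta/\eps^\alpha$. Then $\Lambda sz^{-\alpha}\le AL_j^{1-\alpha}$, so $s$ is small when $m_0$ is large. The discount factor and the shift $b(t+\delta)-b(t)\le C_1\delta$ change \eqref{generator} only by $O(\delta/\eps)=o(s)$. By \eqref{hardy}, the left side of \eqref{short} is therefore at least
\[
h_{j-1}(y)\big(1-(1+\eta)AL_j^{1-\alpha}\big).
\]
This is at least $h_j(y)$, because $L_j-L_{j-1}\ge(1+\eta)^\alpha AL_j^{1-\alpha}$ and $L_j$ is large.

To check \eqref{long}, write $L=L_j$ and $\delta=\delta_j(y)$. For a small $\eta'>0$, let $U:=-X_{(1-\eta')\delta}/y$. For each $v>0$, uniformly in $y\le1$,
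\[
L^{-1}\log\E e^{LvU}\longrightarrow k(v):=(1-\eta')(\beta-1)(v/\beta)^\alpha\qquad\text{as }L\to\infty.
\]
Choose $v$ with $k'(v)=1+2\eta'$. Under the measure tilted by $e^{LvU}$, Chernoff's bound shows that $U\to1+2\eta'$ in probability. Hence
\[
\p(U\ge1+\eta')\ge\exp\big(-L[v(1+3\eta')-k(v)+o(1)]\big).
\]
As $\eta'\to0$, we have $v\to\beta$ and $v-k(v)\to1$. So this probability is at least $e^{-(1+\eta)L}$ if $\eta'$ is small and $m_0$ is large. Applying \eqref{split} at the time $t+(1-\eta')\delta$, together with Lemma \ref{lem_delay}(iii), we get
\[
D(t,t+\delta,b(t)+y)\ge c\,\delta\,y\,e^{-(1+\eta)L}\ge cn^{-7/2}e^{-(1+\eta)L}\ge h_j(y).
\]

Lemma \ref{lem_compare} now gives $\liminf_nn^{-1/\alpha}\log R_n(0,x_0)\ge-(1+\eta)^2\kappa_\alpha$. Letting $\eta\downarrow0$ completes the proofs of Theorem \ref{thm_gauss}(ii) and Theorem \ref{thm_stable}. \qed

\subsubsection{Airy term}
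Assume the hypotheses of Theorem \ref{thm_gauss}(iii), where we may take $\gamma\in[1,2)$. Write $X=\sigma\mathsf B+\mathsf J$, with $\mathsf B$ a standard Brownian motion and $\mathsf J$ an independent L\'evy process without Gaussian part. For $g\in C_b^2(\R)$ and $0<y\le1$, the generator of $\mathsf J$ satisfies
\begin{equation}\label{smalljumps}
\|\mathcal L_{\mathsf J}[g(\cdot/y)]\|_\infty\le C\|g\|_{C^2}\,y^{-\gamma},
\end{equation}
because $v^2\wedge v\le v^\gamma$ for $v\ge0$. By Dynkin's formula, it follows that $\p(\mathsf J_\delta>y)\le C\delta y^{-\gamma}$.

Fix $\zeta<\mu'<\mu$ and let $\phi(w):=\Ai(w-\mu')$. This function has a simple zero at $\mu'-\zeta>0$, is positive to the right of it, and decays rapidly at $+\infty$. For $\chi_0:=\phi+\eta\phi^2-\eta'$ we compute
\[
\chi_0''-(w-\mu)\chi_0=2\eta(\phi')^2+\phi\big[\mu-\mu'+\eta(w+\mu-2\mu')\phi\big]+\eta'(w-\mu).
\]
Choosing first $\eta>0$ and then $\eta'>0$ small, we make this positive on $[\mu'-\zeta,\infty)$ and ensure that $\chi_0(\mu-\zeta)>0$. Multiplying $\chi_0$ by a cutoff, we obtain $\chi\in C_c^\infty(0,\infty)$ with
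\begin{equation}\label{sub}
\chi(\mu-\zeta)>0,\qquad \chi''-(w-\mu)\chi\ge c>0\quad\text{on }\{\chi>0\}.
\end{equation}

Again take $m_0$ large and then $n\ge m_0$ large. Put $\eps:=n^{-2/(2-\gamma)}\le n^{-2}$. For $0\le j\le n$ and $y>0$, write $m=j+m_0$, $\omega=\omega_m$ and $w=\omega\log(\eps/y)$, and define
\[
N:=\eps^3e^{-\ell_m^\mu}\sqrt y,\qquad h_j(y):=N\chi(w),\qquad L:=\ell_m^\mu-\frac{3w}{2\omega},\qquad\delta_j(y):=\frac{y^2}{2\sigma^2L}.
\]
Let $h_j=0$ on $(-\infty,0]$. Suppose that $h_j(y)>0$. Then $y<\eps$, $w$ is bounded, and $L$ is comparable to $\sqrt m$. Moreover,
\begin{equation}\label{size}
h_j(y)=\eps^{3/2}y^2e^{-L}\chi(w)\le Cn^{-3}y^2e^{-L}.
\end{equation}
So the size conditions in Lemma \ref{lem_compare} hold.

To check \eqref{long}, let $\delta=\delta_j(y)$ and $\delta':=\delta(1-L^{-2})$. We have
\[
\p(\mathsf J_{\delta'}>\sqrt\delta/L)\le C\eps^{2-\gamma}L^2\le1/2.
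\]
Since $(y+2\sqrt\delta/L)^2/(2\sigma^2\delta')=L+O(1)$, the Gaussian tail estimate gives
\[
\p(X_{\delta'}\le-y-\sqrt\delta/L)\ge cL^{-1/2}e^{-L}.
\]
Apply \eqref{split} at the time $t+\delta'$, and Lemma \ref{lem_boundary}(iii) to the remaining time $\delta/L^2$. This yields
\[
D(t,t+\delta,b(t)+y)\ge cL^{-7/2}y^2e^{-L}\ge cn^{-2}y^2e^{-L},
\]
which is at least $h_j(y)$ by \eqref{size}.

To check \eqref{short}, let $\delta=\vartheta\delta_j(y)$ with $\vartheta\in[0,1]$, and put $s:=\sigma^2\delta/y^2=\vartheta/(2L)$. Let $g(z)$ be $\sqrt z\,\chi(w-\omega\log z)$ multiplied by a fixed smooth cutoff that takes values in $[0,1]$, equals $1$ near $z=1$, and is supported in $[1/2,2]$. Then
\[
h_j^+(yz)\ge Ng(z),\qquad g(1)=\chi(w),\qquad g''(1)=\omega^2\chi''(w)-\chi(w)/4,
\]
and $g$ is uniformly bounded in $C^4$. Applying Dynkin's formula to $g$ and to $g''$, and using \eqref{smalljumps}, we get
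\[
\E g(1+X_\delta/y)=g(1)+\frac s2g''(1)+O(s^2+sy^{2-\gamma}).
\]
The discount factor and the shift of the boundary contribute $O(\delta/y)=O(sy)$. All these errors are $O(\vartheta/m)$. Let $S$ be the left side of \eqref{short} divided by $N$. We have shown that
\[
S\ge\chi+\frac{\vartheta}{16L}(4\omega^2\chi''-\chi)-\frac{C\vartheta}m,
\]
with $\chi$ and $\chi''$ evaluated at $w$.

Repeat the computation with $h_{j-1}$ in place of $h_j$. This changes $w$ and $\omega$ by $O(1/m)$, and multiplies $N$ by $\exp(\ell_m^\mu-\ell_{m-1}^\mu)$. By \eqref{ell},
\[
S\ge\chi+\frac{\vartheta}{16L}(4\omega^2\chi''-\chi)+\frac{1+\mu\omega^2}{16\ell_m}\chi-\frac Cm.
\]
Average the two bounds with weights $1-\vartheta$ and $\vartheta$, and insert $L=\ell_m(1+\omega^2(3\mu-4w))$. We obtain
\[
S\ge\chi+\frac{\vartheta\omega^2}{4\ell_m}\big(\chi''-(w-\mu)\chi+o(1)\big),
\]
where $o(1)\to0$ as $m\to\infty$, uniformly in the other variables. By \eqref{sub}, $S\ge\chi(w)$ if $m_0$ is large. This is \eqref{short}.

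Evaluating $h_n$ at $w=\mu-\zeta$, we conclude from Lemma \ref{lem_compare} that
\[
\log R_n(0,x_0)\ge-\ell_n^\mu-\frac{\mu-\zeta}{2\omega_n}-O(\log n).
\]
Since $1/\omega_n=(8n/9)^{1/6}$, letting $\mu\downarrow\zeta$ completes the proof of Theorem \ref{thm_gauss}(iii). \qed

\section{Call case}\label{sec_call}

Consider the payoff $(e^x-K)^+$. As in \cite{PY}, assume that $\E e^{X_1}<e^r$, so that the dividend rate $r':=r-\log\E e^{X_1}$ is positive. We use put--call duality; see \cite{FM}. Let $\tilde\p$ have density $e^{X_s}/\E e^{X_s}$ on $\mathcal F_s$. For every bounded stopping time $\rho$,
\[
\E\big[e^{-r\rho}(e^{x+X_\rho}-K)^+\big]=\tilde\E\big[e^{-r'\rho}(e^x-Ke^{-X_\rho})^+\big].
\]
By Fatou's lemma, bounded times suffice in the definitions of $V$ and $V_n$. So both values for the call equal those of a put with strike $e^x$, initial price $K$, discount rate $r'$ and log-price $-X$ under $\tilde\p$.

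This process has Gaussian coefficient $\sigma$, and its L\'evy measure is the reflection of $e^z\nu(\diff z)$. If $X$ has no positive jumps and $\psi(\theta)$ now denotes $\log\E e^{\theta X_1}$, its Laplace exponent is $\psi(\theta+1)-\psi(1)$, which satisfies Assumption \ref{ass} whenever $\psi$ does. Consequently Theorems \ref{thm_jump}, \ref{thm_gauss} and \ref{thm_stable} hold for the call at each fixed initial price in its continuation region, with the roles of positive and negative jumps exchanged. The constants in \eqref{main} and the constant $\kappa_\alpha$ are unchanged.

\end{document}
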